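\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\yma}{\widetilde y_{MA}}
\newcommand{\ybar}{\overline y}
\newcommand{\mh}{\widehat m}

\title{Short proofs for model-assisted local linear estimation\\
with associated kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the bias and variance theorem of
Som\'e and Dimzour\'e for local linear regression with associated kernels.
Once distance is measured in the scale of the kernel, both formulas follow
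from one law of large numbers. The theorem is false as printed, so we add
three conditions and show that none of them can be deleted. They hold
automatically for log-concave kernels, including the Gaussian, Epanechnikov
and gamma kernels, when the auxiliary variable has compact support. We also
correct and prove the five theorems on the estimator of the population mean.
There, the normal equations and one inequality for quadratic forms replace
Taylor linearization.
\end{abstract}

\section{Introduction}

Model-assisted estimators use a fitted regression to reduce the sampling
variance of an estimated population mean \citep{SSW}. \citet{BO} developed
their theory for local polynomial fits with compactly supported symmetric
kernels. \citet{An} treat general prediction methods by cross-fitting, which
changes the estimator.

The bias and variance of the local linear fit are classical for a fixed kernel
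shape \citep{FG}. \citet{Chen} obtained them for beta and gamma kernels, and
\citet{GO} for Dirichlet kernels, by calculations specific to those families.
\citet{SD}, hereafter SD, state them for every associated kernel. This is
their Theorem~1, which they argue in five steps by expanding the entries of
two moment matrices. Their Theorems~2--6 concern the estimator of the mean and
rest on the linearization of \citet{BO}.

Our objective is a simpler proof of these results. For Theorem~1, one lemma
shows that the local linear weights are asymptotically proportional to the
kernel, and the same lemma evaluates the bias and the variance. We need no
expansion of the density, no expansion of a ratio, and no rates for individual
moments. For Theorems~2--6, we never differentiate the fit, and one inequality
controls both terms of its expansion. The explicit weights we start from are
classical \citep{FG}, and so is the use of the normal equations \citep{SSW}.
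The comparison with the difference estimator, and the sorting of fourth
moments by coinciding indices, are due to \citet{BO}.

We do not prove the statements in their printed generality, because they are
false there. We obtain every conclusion of SD after adding (A7) below for
Theorem~1, (B8) for Theorems~2--6, and also (B9) for Theorems~3 and~6.
Counterexamples show that none of these additions can be deleted. We do not
claim that they are the weakest possible.

Section~\ref{sec:main} gives the assumptions and the theorems, numbered as in
SD. Section~\ref{sec:counter} presents the counterexamples and
Section~\ref{sec:concl} concludes. The Appendix contains the proof of
Theorem~1, which can be read on its own, and the lemmas for the other theorems.

\section{Model-assisted estimation with associated kernels}\label{sec:main}

A sample $s$ of fixed size $n$ is drawn from $U=\{1,\dots,N\}$, with
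membership indicators $\one_j$, inclusion probabilities $\pi_j$ and $\pi_{ij}$
(where $\pi_{jj}=\pi_j$), and design expectation $\E_p$. The target is
$\ybar=N^{-1}\sum_U y_j$. Under the model $\xi$, we have
$y_j=m(x_j)+\epsilon_j$, with independent centred errors of variance
$\sigma^2(x_j)$. The design does not depend on the errors. The letters $c$ and
$C$ denote positive constants that may change from line to line.

\subsection{Method}

An associated kernel is a probability density $K=K_{x,h}$ whose support
contains $x$ and for which $Z\sim K$ satisfies $A=\E Z-x\to0$ and
$B=\operatorname{Var}Z\to0$ as $h\to0$. Define its scale and the rescaled
variable by
\[
b^2=A_2(x,h)=\E(Z-x)^2=A^2+B,\qquad z=z(t)=(t-x)/b .
\]
The local linear estimator $\mh(x)$ is the intercept $\beta_0$ minimizing
\begin{equation}\label{wls}
\sum_{i\in s}\pi_i^{-1}K_{x,h}(x_i)\{y_i-\beta_0-\beta_1(x_i-x)\}^2 .
\end{equation}
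In this subsection, as in the proof of SD, the target $x$ is fixed and the
sampled values $x_1,\dots,x_n$ are independent with density $f$, whose support
is $\mathbb T$. The assumptions of SD at $x$ are as follows.

\begin{itemize}
\item[(A1)] $\pi_i=n/N$.
\item[(A2)] $m$, $f$ and $\sigma^2$ are twice continuously differentiable on a
closed interval $J$ containing the support of $K_{x,h}$ for small $h$.
\item[(A3)] $f(x)>0$ and $\sigma^2(x)<\infty$.
\item[(A4)] $\|K\|_2^2=\int_{\mathbb T}K^2=O(h^{-r})$ for some $r>0$.
\item[(A5)] $h\to0$ and $nh^r\to\infty$.
\item[(A6)] $A^2=o(B)$.
\end{itemize}
We add the following; see \citet{BK} for kernel conditions of a similar kind
in hazard estimation.
\begin{itemize}
\item[(A7)] (i) $\E|Z-x|^3=O(b^3)$; (ii) $\sup_tK(t)=O(h^{-r})$; (iii) the
functions $f$, $f\sigma^2/(1+|t|)$ and $fm/(1+t^2)$ are bounded on $J$.
\end{itemize}

\begin{theorem}\label{t1}
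Under \textup{(A1)--(A7)}, $\mh(x)$ is well defined with probability tending
to one, and
\begin{align}
\operatorname{Bias}\{\mh(x)\mid x_1,\dots,x_n\}
 &=\tfrac12m''(x)A_2(x,h)+o_P\{A_2(x,h)\},\label{bias}\\
\operatorname{Var}\{\mh(x)\mid x_1,\dots,x_n\}
 &=\frac{\sigma^2(x)}{nf(x)}\|K\|_2^2+o_P\Big(\frac1{nh^r}\Big).\label{var}
\end{align}
\end{theorem}

\begin{remark}
The remainders are in probability because the left sides depend on the $x_i$.
SD allow a further term $O\{1/(nh^r)\}$ in \eqref{bias}, which is not needed.
Of (A2), we use only the existence of $m''(x)$ and the continuity of $f$ and
$\sigma^2$ at $x$.
\end{remark}

\begin{example}\label{logconcave}
For a log-concave kernel and a compactly supported $f$, (A7) follows from
(A1)--(A6), so the theorem holds as printed. Part (iii) is clear. For the
others, recall that there are absolute constants such that every log-concave
density on $\mathbb R$ with mean $0$ and variance $1$ is at most $Ce^{-c|t|}$,
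and is at least $c$ on $[-c,c]$ \citep[Theorem~5 of the arXiv version]{KS}.
As soon as $A^2\le B$, this gives
\begin{equation}\label{envelope}
K(t)\le Cb^{-1}e^{-c|z|},
\end{equation}
which implies (i). By the Chebyshev and Cauchy--Schwarz inequalities,
$9/16\le\Prob(|Z-x|\le2b)^2\le4b\|K\|_2^2$ for small $h$. Hence
$b^{-1}=O(h^{-r})$, which implies (ii). The three kernels of SD are
log-concave: the Gaussian ($A=0$, $B=h^2$), the Epanechnikov ($A=0$,
$B=h^2/5$), and the gamma kernel with shape $1+x/h$ and scale $h$ ($A=h$,
$B=hx+h^2$). The last satisfies (A6) exactly when $x>0$.
\end{example}

We now define the estimator of the mean. Let $m_j$ be the local linear fit at
$x_j$ from the whole population, with weights $K_{x_j,h}(x_i)$. Let $\mh^1_j$
be the intercept obtained at $x=x_j$ after adding
$\delta N^{-2}(\beta_0^2+\beta_1^2)$ to \eqref{wls}, with $\delta>0$ fixed.
Put $a_j=\one_j/\pi_j-1$, $e_j=y_j-m_j$ and $\widehat e_j=y_j-\mh^1_j$. The
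model-assisted and difference estimators are
\[
\yma=\ybar+\frac1N\sum_{j\in U}a_j\widehat e_j,\qquad
\ybar^*=\ybar+\frac1N\sum_{j\in U}a_je_j .
\]
With $\Gamma_{ij}=(\pi_{ij}-\pi_i\pi_j)/(\pi_i\pi_j)$, the design variance of
$\ybar^*$ and its estimator are
\[
V=\frac1{N^2}\sum_{i,j\in U}\Gamma_{ij}e_ie_j,\qquad
\widehat V=\frac1{N^2}\sum_{i,j\in s}
\frac{\Gamma_{ij}}{\pi_{ij}}\widehat e_i\widehat e_j .
\]

\subsection{Assumptions}

\begin{itemize}
\item[(B1)] The errors are independent, centred and uniformly bounded.
\item[(B2)] The $x_j$ are drawn independently from a density $f$ and then held
fixed. The support of $f$ is a compact interval $\I$, on which $f$ is
continuous and positive.
\item[(B3)] On $\I$, $m$ is twice continuously differentiable and $\sigma^2$
is continuous and positive.
\item[(B4)] $K_{x,h}$ is an associated kernel, continuous on its support.
\item[(B5)] $n/N\to\pi\in(0,1)$ and $h\to0$.
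\item[(B6)] $\min_{i,j}\pi_{ij}\ge c$ and
$\max_{i\ne j}|\Gamma_{ij}|=O(N^{-1})$.
\item[(B7)] Uniformly over distinct $i,j,k,l$,
\[
\E_p(a_ia_ja_ka_l)=O(N^{-2}),\quad \E_p(a_i^2a_ja_k)=O(N^{-1}),\quad
\operatorname{Cov}_p(\one_i\one_j,\one_k\one_l)=o(1).
\]
\end{itemize}
These are the assumptions of SD, with (B2) read in the framework of \citet{BO}
that they adopt. Its literal wording would force every kernel to have support
$\I$, which excludes their three examples. Our additions are the following.
\begin{itemize}
\item[(B8)] Uniformly in $x\in\I$, we have $b\to0$, $Nb^2\to\infty$,
$K\le C/\{b(1+z^2)\}$ on $\I$, and $K\ge c/b$ on some subinterval of $\I$ of
length $cb$ containing $x$.
\item[(B9)] For all real $u_1,\dots,u_N$, not all zero, and all $t>0$,
\[
\Prob_p\Big(\Big|\sum_ku_ka_k\Big|>t\Big)
\le2\exp\Big(-\frac{ct^2}{\sum_ku_k^2+t\max_k|u_k|}\Big).
\]
\end{itemize}

\begin{remark}
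The three kernels satisfy (B8) whenever $h\to0$ and $Nh^2\to\infty$, with
$\I\subset[0,\infty)$ for the gamma kernel. Indeed, $b^2\ge h^2/5$ and
$A^2\le B$, so \eqref{envelope} applies. By Example~\ref{logconcave},
$K\ge c/b$ on an interval of length $cb$ centred at $x+A$. For small $h$, at
least a quarter of this interval lies in $\I$, because $A\ge0$, and $A=o(b)$
uniformly on the right half of $\I$. Since $x$ is the mode, the lower bound
extends from that quarter to $x$. SD use $Nh^2\to\infty$ tacitly when they
apply their Lemma~3.

Condition (B9) is Bernstein's inequality. Under (B5), it holds for simple
random sampling without replacement (SRSWOR), since the moment generating
function of the sample sum is at most its value under sampling with
replacement \citep[Theorem~4]{Hoeffding}.
\end{remark}

\subsection{Asymptotic properties}

The following statements hold for almost every sequence of populations. The
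proofs use the decomposition $\yma-\ybar^*=R+R'$ of Lemma~\ref{expansion}.
That lemma also shows that the $e_j$ are bounded. By (B6), the absolute row
sums of $\Gamma$ are bounded, so $V=O(N^{-1})$.

\begin{theorem}\label{t2}
Under \textup{(B1)--(B8)}, $\E_p|\yma-\ybar|\to0$. In particular, $\yma$ is
asymptotically design-unbiased and design-consistent.
\end{theorem}
\begin{proof}
The expectation is at most $V^{1/2}+\E_p|R|+\E_p|R'|$, which tends to zero by
Lemma~\ref{expansion}.
\end{proof}

\begin{theorem}\label{t3}
Under \textup{(B1)--(B9)}, $n\E_p(\yma-\ybar)^2=nV+o(1)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{expansion} and the triangle inequality,
$\{\E_p(\yma-\ybar)^2\}^{1/2}=V^{1/2}+o(N^{-1/2})$. Square both sides.
\end{proof}

\begin{theorem}\label{t4}
Under \textup{(B1)--(B8)}, $n\E_p|\widehat V-V|\to0$.
\end{theorem}
\begin{proof}
Let $V'$ be $\widehat V$ with $e_j$ in place of $\widehat e_j$, and let
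$\Delta=N^{-1}\sum_s(\mh_j^1-m_j)^2$. The row sum bound gives
$N|\widehat V-V'|\le C(\Delta+\Delta^{1/2})$, and $\E_p\Delta\to0$ by
Lemma~\ref{expansion}(iii). Next,
\[
N(V'-V)=\frac1N\sum_j\Gamma_{jj}e_j^2a_j
+\sum_{i\ne j}\frac{\Gamma_{ij}e_ie_j}{N\pi_{ij}}(\one_i\one_j-\pi_{ij}).
\]
The first sum has second moment $O(N^{-1})$. The second has coefficients
$O(N^{-2})$. In its second moment, disjoint pairs contribute $o(1)$ by (B7),
and the $O(N^3)$ other terms contribute $O(N^{-1})$.
\end{proof}

\begin{theorem}\label{t5}
Under \textup{(B1)--(B8)}, if $(\ybar^*-\ybar)/V^{1/2}$ converges in law to
$N(0,1)$, then so does $(\yma-\ybar)/\widehat V^{1/2}$.
\end{theorem}
\begin{proof}
We have $\liminf NV>0$ by Lemma~\ref{variance}, $R+R'=o_p(N^{-1/2})$ by
Lemma~\ref{expansion}, and hence $\widehat V/V\to1$ in probability by
Theorem~\ref{t4}. Apply Slutsky's lemma.
\end{proof}

Under SRSWOR, the standardized sample mean of uniformly bounded values, with
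population variance bounded away from zero, is asymptotically normal as $n$
and $N-n$ tend to infinity \citep{Hajek}. Applied to the $e_j$, this verifies
the premise of Theorem~\ref{t5} and gives Corollary~1 of SD.

\begin{theorem}\label{t6}
Under \textup{(B1)--(B9)}, $\yma$ asymptotically attains the Godambe--Joshi
bound:
\[
n\,\E_\xi\E_p(\yma-\ybar)^2
=\frac n{N^2}\sum_{j\in U}\sigma^2(x_j)\frac{1-\pi_j}{\pi_j}+o(1).
\]
\end{theorem}
\begin{proof}
The remainder in Theorem~\ref{t3} and the bound on $NV$ are uniform in the
errors. Apply Lemma~\ref{variance} and bounded convergence.
\end{proof}

\section{Counterexamples}\label{sec:counter}

Write $k_h(t)=\frac3{4h}(1-t^2/h^2)_+$ for the Epanechnikov kernel.

\subsection{Bias and variance}

Take $x=0$, $h=n^{-1/5}$ and $r=1$. Unless stated otherwise, $f$ is uniform on
$J=[-1,1]$, $m=0$ and $\sigma=1$. Each example satisfies (A1)--(A6) and the
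other two parts of (A7).

\begin{example}[without (i)]
Let $K=(1-h^2)k_h+h^2k_1$ and $m(t)=t^4$, so that $b^2\sim2h^2/5$. The
variance of $S_l=n^{-1}\sum_iK(x_i)x_i^l$ is $O(h^{2l+4}+h^9)$. Computing the
means gives $S_0\sim1/2$, $S_2\sim h^2/5$ and $S_4\sim3h^2/70$ in probability,
while $S_1$ and $S_5$ are $O_P(h^3)$. The bias is therefore
\[
\frac{S_2S_4-S_1S_5}{S_0S_2-S_1^2}=\frac{3h^2}{35}\{1+o_P(1)\}.
\]
Since $m''(0)=0$ and $1/(nh)=h^4$, Theorem~1 of SD asserts that it is $o(h^2)$.
\end{example}

\begin{example}[without (ii)]
Let $K=(1-h^3)k_h+h^3k_{h^7}$, so that $\|K\|_2^2\sim2\|k_h\|_2^2$. With
probability at least $1-h^2$, no observation lies in $[-h^7,h^7]$, and the
fit equals the fit with kernel $k_h$. By Theorem~\ref{t1} for $k_h$, the
variance is asymptotically half of that in \eqref{var}.
\end{example}

\begin{example}[without (iii)]
Take the Gaussian kernel, the Cauchy density $f$ and $\sigma^2(t)=\exp(t^4)$.
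The weights \eqref{weights} still satisfy $\alpha\to1/f(0)$. With probability
tending to one, there are observations above $\sqrt n$ and below $-\sqrt n$.
One of them has $\gamma z(x_i)\ge0$, and it alone contributes at least
$cn^{-2}\exp(x_i^4-n^{2/5}x_i^2)\to\infty$ to the variance.
\end{example}

\subsection{The population mean}

Let $f$ be uniform on $[0,1]$, let the errors be independent random signs, let
$n=\lfloor N/2\rfloor$, and use the Epanechnikov kernel. Recall that SRSWOR
satisfies (B6) and (B7) \citep{BO}.

\begin{example}[without (B8)]
Take SRSWOR, $m=1$ and $h=N^{-4}$. With probability at least $1-N^{-2}$, no
two $x_j$ are within $h$ of each other. Then $\mh_j^1=\one_jy_j+o(1)$
uniformly in $j$. Thus $\yma\to1/2$ in probability, whereas $\ybar\to1$.
\end{example}

\begin{example}[without (B9)]\label{baddesign}
This example uses the instability of local linear fits on sparse data
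\citep{SG}. Take $m=0$ and $h=N^{-1/5}$, and number the units so that
$x_1<\dots<x_N$. Let $s_0$ consist of units $1$, $2$ and the last $n-2$ units.
Select $s_0$ with probability $N^{-2}$, and use SRSWOR otherwise. The moments
in (B6) and (B7) change by $O(N^{-2})$, so (B1)--(B8) hold and $nV=O(1)$.

Put $d=x_2-x_1$. With probability bounded away from zero, $d\ge1/N$,
$x_2\le3/N$, the other units of $s_0$ lie above $1/3$, and at least $Nh/8$
units lie in $[h/4,h/2]$. For large $N$, every fit from $s_0$ that involves
$y_2$ then uses only units $1$ and $2$. With $W_i=K_{x_j,h}(x_i)/\pi_i$ and
$\eta=\delta/N^2$, the coefficient of $y_2$ in $\mh_j^1$ is
\[
\frac{W_2\{W_1(x_j-x_1)d+\eta\}}
{W_1W_2d^2+\eta\sum_{i=1}^2W_i\{1+(x_i-x_j)^2\}+\eta^2}.
\]
This is nonnegative for all $j$, at most $1$ for $j=1,2$, and at least $cNh$
when $x_j\in[h/4,h/2]$. So the coefficient of $y_2$ in $\yma-\ybar$ is at
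least $cNh^2$. For at least one of the two values of $y_2$, it follows that
\[
n\E_p(\yma-\ybar)^2\ge nN^{-2}(cNh^2)^2\ge c'N^{1/5}.
\]
The conclusions of Theorems~\ref{t3} and~\ref{t6} both fail.
\end{example}

\section{Conclusion}\label{sec:concl}

The bias and variance formulas for associated kernels reduce to one law of
large numbers at the scale of the kernel. The theory of the estimated mean
reduces to the normal equations and one moment inequality. For the three
kernels of SD, all their conclusions about the mean hold under SRSWOR when
$Nh^2\to\infty$. For general designs, the estimator remains consistent and
inherits the normal limit of the difference estimator, but rare samples can
dominate its mean squared error.

\section{Appendix}

Write $M[g]=n^{-1}\sum_{i=1}^nK(x_i)g(x_i)$, so that $\E M[g]=\E\{f(Z)g(Z)\}$.
By (A6), the definition of $b$ and (A7)(i),
\begin{equation}\label{moments}
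\E z(Z)\to0,\qquad \E z(Z)^2=1,\qquad \E|z(Z)|^3\le C .
\end{equation}

\begin{lemma}\label{lln}
Let $\varphi$ be a fixed function, continuous at $x$, and let $g=g_n$ satisfy
$|g|+f|\varphi g|\le C(1+z^2)$ on $J$. Under \textup{(A1)--(A6)} and
\textup{(A7)(i)},
\[
M[\varphi g]=\varphi(x)f(x)\,\E g(Z)+o_P(1).
\]
\end{lemma}
\begin{proof}
Fix $L\ge1$. By \eqref{moments}, replacing $g$ by $g\one\{|z|\le L\}$ changes
$M[\varphi g]$ and $\E g(Z)$ by at most $C/L$ in mean absolute value. The
truncated $g$ is bounded and vanishes unless $|t-x|\le Lb\to0$. For it,
continuity gives $\E M[\varphi g]=\varphi(x)f(x)\E g(Z)+o(1)$, and
$\operatorname{Var}M[\varphi g]\le C_L\|K\|_2^2/n\to0$ by (A4) and (A5). Let
$n\to\infty$, and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{lln} and \eqref{moments},
$(M[1],M[z],M[z^2])\to(f(x),0,f(x))$ in probability. The equal $\pi_i$ cancel
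from \eqref{wls}, whose solution is $\mh(x)=\sum_iw_iy_i$ with
\begin{equation}\label{weights}
w_i=\frac{K(x_i)}n\{\alpha+\gamma z(x_i)\},\qquad
(\alpha,\gamma)=\frac{(M[z^2],-M[z])}{M[1]M[z^2]-M[z]^2}
\xrightarrow{P}\Big(\frac1{f(x)},0\Big).
\end{equation}
These weights satisfy $\sum_iw_i=1$ and $\sum_iw_i(x_i-x)=0$.

Write $m(t)=m(x)+m'(x)(t-x)+q(t)(t-x)^2$, with $q(x)=m''(x)/2$. Then $q$ is
continuous at $x$, and $fq$ is bounded by (A7)(iii). The weights reproduce the
linear part, so
\[
b^{-2}\operatorname{Bias}=\alpha M[qz^2]+\gamma M[qz^3].
\]
The first term tends to $q(x)$ by Lemma~\ref{lln}. The second is $o_P(1)$,
because $\gamma\to0$ and $\E|M[qz^3]|\le C$ by \eqref{moments}. This proves
\eqref{bias}.

Put $g=h^rK\one_{\mathbb T}$. By (A7), $g\le C$ and $f\sigma^2\le C(1+|z|)$.
The conditional variance is $\sum_iw_i^2\sigma^2(x_i)$, so
\[
nh^r\operatorname{Var}
=\alpha^2M[\sigma^2g]+2\alpha\gamma M[\sigma^2gz]+\gamma^2M[\sigma^2gz^2].
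\]
The first term is $\sigma^2(x)h^r\|K\|_2^2/f(x)+o_P(1)$ by Lemma~\ref{lln}.
The other two are $o_P(1)$, again by $\gamma\to0$ and \eqref{moments}. This
proves \eqref{var}.
\end{proof}

The remaining lemmas serve Theorems~\ref{t2}--\ref{t6} and assume (B1)--(B8).
Let $b_j$ be the scale at $x_j$, and put $\rho_j=1/(Nb_j)$ and
$\rho=\max_j\rho_j$. For large $N$ we have
$N^{-1}\le\rho_j\le\rho=o(N^{-1/2})$. For a given $j$, suppressed from the
notation, put
\[
p_k=\frac{K_{x_j,h}(x_k)}N,\qquad
v_k=\Big(1,\frac{x_k-x_j}{b_j}\Big)^{\!\top},\qquad
G=\sum_{k\in U}p_kv_kv_k^\top .
\]
We write $|\cdot|$ for Euclidean and operator norms, and
$\|X\|=(\E_pX^2)^{1/2}$.

\begin{lemma}\label{gram}
Almost surely, for all large $N$ and all $j$, the eigenvalues of $G$ lie in
$[c,C]$, and the numbers $q_k=p_k|v_k|^2$ satisfy
\begin{equation}\label{q}
\max_kq_k\le C\rho_j,\qquad \sum_kq_k\le C,\qquad \sum_kq_k^2\le C\rho_j .
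\end{equation}
\end{lemma}
\begin{proof}
Condition on $x_j$. The matrices $Np_kv_kv_k^\top$, $k\ne j$, are independent,
and the quadratic form of their common mean is $\int_\I(u_1+u_2z)^2Kf\,dt$.
For $|u|=1$, this is at most $2\sup f$. By (B8), it is at least a constant
times the integral of $(u_1+u_2z)^2\,dz$ over an interval of fixed length
containing $0$, and so is bounded away from zero. The entries of these
matrices are bounded by $C/b_j$ and have bounded absolute means, so their
variances are at most $C/b_j$. The term $k=j$ of $G$ is $O(\rho)$. By
Bernstein's inequality, $G$ deviates from the common mean by more than a small
fixed constant with probability at most $Ce^{-c/\rho}\le Ce^{-c\sqrt N}$. Sum
over $j$ and apply the Borel--Cantelli lemma. Then \eqref{q} follows from (B8)
and $\sum_kq_k=\operatorname{tr}G$.
\end{proof}

\begin{lemma}\label{quadratic}
For coefficients $u_{jk}$ that do not depend on the sample,
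\[
\Big\|\sum_{j,k}u_{jk}a_ja_k\Big\|
\le C\sum_j|u_{jj}|+C\Big(\sum_{j,k}u_{jk}^2\Big)^{1/2}.
\]
In particular, taking $u_{jk}=u_ju_k$, we have
$\E_p(\sum_ku_ka_k)^4\le C(\sum_ku_k^2)^2$.
\end{lemma}
\begin{proof}
The $a_j$ are bounded, which handles the diagonal. Consider the symmetric
matrix $\E_p(a_ia_ja_ka_l)$ indexed by the ordered pairs $i\ne j$ and
$k\ne l$. By (B7), an entry is $O(1)$, $O(N^{-1})$ or $O(N^{-2})$ when the
pairs share two, one or no indices. A row has at most $2$, $4N$ and $N^2$
such entries, respectively. The absolute row sums, and hence the operator
norm, are therefore bounded.
\end{proof}

\begin{lemma}\label{expansion}
For large $N$, the $m_j$ are uniformly bounded and $\yma-\ybar^*=R+R'$, where,
uniformly in the errors,
\begin{itemize}
\item[\textup{(i)}] $\|R\|\le C\rho=o(N^{-1/2})$;
\item[\textup{(ii)}] $\Prob_p(R'\ne0)\to0$ and $\E_p|R'|\to0$, and under
\textup{(B9)} also $\|R'\|=o(N^{-1/2})$;
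\item[\textup{(iii)}] $\E_p\{\one_j(\mh_j^1-m_j)^2\}\le C\rho$ for all $j$.
\end{itemize}
\end{lemma}
\begin{proof}
The $y_k$ are bounded, so $\theta=G^{-1}\sum_kp_kv_ky_k$ is bounded by
Lemma~\ref{gram}. Its first coordinate is $m_j$. Likewise, $\mh^1_j$ is the
first coordinate of the minimizer $\widehat\theta$ of
\begin{equation}\label{ridge}
u\longmapsto\sum_k(1+a_k)p_k(y_k-v_k^\top u)^2+u^\top\Lambda u,\qquad
\Lambda=\frac\delta{N^3}\operatorname{diag}(1,b_j^{-2}),
\end{equation}
where $|\Lambda|=\delta\rho_j^2/N$. Put
\[
D=\sum_ka_kp_kv_kv_k^\top,\qquad
g=\sum_ka_kp_kv_k(y_k-v_k^\top\theta),\qquad
T_j=|D|+|g|+|\Lambda|^{1/2}.
\]
The entries of $D$ and $g$ are linear in the $a_k$, with coefficients
$O(q_k)$. Hence $\E_pT_j^4\le C\rho_j^2$ by Lemma~\ref{quadratic} and
\eqref{q}.

(i) Subtracting the two systems of normal equations gives the exact identity
\[
(G+D+\Lambda)(\widehat\theta-\theta)=g-\Lambda\theta .
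\]
Fix $\tau\in(0,1)$ below half the lower eigenvalue bound of Lemma~\ref{gram}.
If $T_j\le\tau$, the identity gives first $|\widehat\theta-\theta|\le CT_j$,
and then $G(\widehat\theta-\theta)=g+O(T_j^2)$. If $T_j>\tau$, both $m_j$ and
$G^{-1}g$ are $O(T_j^2)$. Write the first coordinate of $G^{-1}g$ as
$\sum_ku_{jk}a_k$, where $|u_{jk}|\le Cq_k$. Then, for every sample,
\[
\mh_j^1-m_j=\sum_ku_{jk}a_k+O(T_j^2)+\mh_j^1\one\{T_j>\tau\}.
\]
Multiplying by $-a_j/N$ and summing over $j$ gives $\yma-\ybar^*$. Let $R$
collect the first two terms and $R'$ the third. By Lemma~\ref{quadratic} and
\eqref{q},
\[
\|R\|\le\frac CN\Big\{N\rho+(N\rho)^{1/2}+\sum_j\|T_j^2\|\Big\}\le C\rho .
\]

(ii) Let $s_l=\sum_k(1+a_k)p_k\{(x_k-x_j)/b_j\}^l$, so that $s_0,s_2\le C$ and
$s_1^2\le s_0s_2\le Cs_0$. The minimum of \eqref{ridge} is at most its value
at $0$, which is at most $Cs_0$. The penalty term therefore gives
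$\widehat\theta_2^{\,2}\le Cs_0N/\rho_j^2$. The first normal equation now
yields
\[
(s_0+\Lambda_{11})|\mh_j^1|\le Cs_0+|s_1\widehat\theta_2|
\le Cs_0\sqrt N/\rho_j ,
\]
so $|\mh_j^1|\le C\sqrt N/\rho_j$. By Markov's inequality,
$\Prob_p(T_j>\tau)\le C\rho_j^2$. Thus $\Prob_p(R'\ne0)\le CN\rho^2\to0$ and
$\E_p|R'|\le C\sqrt N\rho\to0$. Applying (B9) to the entries of $D$ and $g$
gives instead $\Prob_p(T_j>\tau)\le Ce^{-c/\rho}$, and then
$\|R'\|\le CN^{3/2}e^{-c\sqrt N}$.

(iii) If $j\in s$, the term $k=j$ of \eqref{ridge} gives
$p_j(y_j-\mh_j^1)^2\le C$, and $p_j\ge c\rho_j$ by (B8). Therefore
$\one_j(\mh_j^1-m_j)^2\le CT_j^2+C\rho_j^{-1}\one\{T_j>\tau\}$, whose
expectation is at most $C\rho_j$.
\end{proof}

\begin{remark}
If the fits were bounded uniformly in $j$ and $s$, as Lemma~2(iii) of SD
asserts, then $R'$ would obey the bound for $R$ and (B9) would be unnecessary.
Example~\ref{baddesign} shows that they are not. Truncating the fits at a
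sufficiently large constant leaves them unchanged when $T_j\le\tau$. For that
modified estimator, the same proof gives Theorems~\ref{t3} and~\ref{t6}
without (B9).
\end{remark}

\begin{lemma}\label{variance}
Almost surely, $NV=N^{-1}\sum_j\sigma^2(x_j)(1-\pi_j)/\pi_j+o(1)$, and
$\liminf NV>0$.
\end{lemma}
\begin{proof}
We have $m_j=\sum_k\omega_ky_k$, where $\omega_k=p_k(1,0)G^{-1}v_k$ and
$\sum_k\omega_k=1$. Since $m$ is Lipschitz, \eqref{q} gives
$m_j-m(x_j)=O(b_j)+\sum_k\omega_k\epsilon_k$ and $\sum_k\omega_k^2\le C\rho$.
By Hoeffding's inequality and the Borel--Cantelli lemma,
$\max_j|m_j-m(x_j)|\to0$. Hence
$NV=N^{-1}\sum_{i,j}\Gamma_{ij}\epsilon_i\epsilon_j+o(1)$. The off-diagonal
part has mean zero and summable variance $O(N^{-2})$, so it tends to zero
almost surely. The diagonal part differs from its mean by $o(1)$ almost
surely, again by Hoeffding's inequality. That mean is the stated expression,
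and it is at least $(1-n/N)\min_\I\sigma^2$ because $\sum_j\pi_j=n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[An et al.(2026)]{An}
An, Z., Dagdoug, M., Haziza, D., Till\'e, Y. (2026). Agnostic model-assisted
estimation with machine learning for survey data. arXiv:2609.10904.

\bibitem[Breidt and Opsomer(2000)]{BO}
Breidt, F.J., Opsomer, J.D. (2000). Local polynomial regression estimators in
survey sampling. \emph{Ann. Statist.} 28, 1026--1053.

\bibitem[Breuil and Kaaka\"i(2025)]{BK}
Breuil, L., Kaaka\"i, S. (2025). Nonparametric hazard rate estimation with
associated kernels and minimax bandwidth choice. arXiv:2509.24535.

\bibitem[Chen(2002)]{Chen}
Chen, S.X. (2002). Local linear smoothers using asymmetric kernels.
\emph{Ann. Inst. Statist. Math.} 54, 312--323.

\bibitem[Fan and Gijbels(1996)]{FG}
Fan, J., Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its
Applications}. Chapman and Hall.

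\bibitem[Genest and Ouimet(2024)]{GO}
Genest, C., Ouimet, F. (2024). Local linear smoothing for regression surfaces
on the simplex using Dirichlet kernels. arXiv:2408.07209.

\bibitem[H\'ajek(1960)]{Hajek}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a
finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Kim and Samworth(2016)]{KS}
Kim, A.K.H., Samworth, R.J. (2016). Global rates of convergence in log-concave
density estimation. \emph{Ann. Statist.} 44, 2756--2779. arXiv:1404.2298.

\bibitem[S\"arndal et al.(1992)]{SSW}
S\"arndal, C.-E., Swensson, B., Wretman, J. (1992). \emph{Model Assisted
Survey Sampling}. Springer.

\bibitem[Seifert and Gasser(1996)]{SG}
Seifert, B., Gasser, T. (1996). Finite-sample variance of local polynomials:
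analysis and solutions. \emph{J. Amer. Statist. Assoc.} 91, 267--275.

\bibitem[Som\'e and Dimzour\'e(2026)]{SD}
Som\'e, S.M., Dimzour\'e, I. (2026). Model-assisted estimation of the finite
population mean via local linear regression with associated kernels.
arXiv:2610.40163.
\end{thebibliography}

\end{document}
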